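\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{etoolbox}
\usepackage{microtype}
\usepackage{natbib}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\bibpunct{(}{)}{;}{a}{,}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\AtEndEnvironment{remark}{\hfill$\lozenge$}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\linf}{\ell^{\infty}}
\newcommand{\wto}{\rightsquigarrow}
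\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{p}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vecop}{vec}

\title{\large\bfseries A Short Proof of the Limit Theorem for Synthetic Control
Estimators of Conditional Distributional Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper gives a short proof of the main theorem of \citet{Wied2026}, which
provides Gaussian limits for a synthetic control estimator built from
distribution regressions. The proof includes the functional central limit theorem
for distribution regression, which the original argument imports. It rests on two
observations. At the true parameter, the generalised residual of a probit or logit
regression is a difference of two processes that are monotone in the threshold.
Under pre-treatment balance, the error of the weights is exactly a restricted
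least-squares fit to the first-stage errors. No Hadamard derivative, no Jacobian of
the weights and no limit distribution of the Gram matrix is needed. The argument
does not use a conditional density, so the theorem extends to outcomes with mass
points.

\medskip\noindent
\textbf{Keywords:} Distribution regression, functional central limit theorem,
monotone processes, restricted least squares, synthetic control.

\medskip\noindent
\textbf{JEL Codes:} C14, C21, C25.
\end{abstract}

%% ---------------------------------------------------------------
\section{Introduction}
%% ---------------------------------------------------------------

Synthetic control (SC) estimators, which go back to \citet{AbadieGardeazabal2003}
and \citet{AbadieEtAl2010}, predict the untreated outcome of a treated unit by a
weighted combination of other units. \citet{DoudchenkoImbens2016} admit negative
weights. \citet{Gunsilius2023} carries the method from means to quantile functions,
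and \citet{AlvarezOrestes2026} develop inference for the resulting quantile
mixtures.

Conditional distributions are the subject of the literature on distribution
regression (DR). \citet{ForesiPeracchi1995} fit binary regressions at several
thresholds of the outcome, and \citet{CFM2013} prove a functional central limit
theorem (CLT) for a continuum of thresholds. \citet{Wied2026} joins the two
approaches by applying SC weights to DR coefficient functions. His main result,
Theorem~3.1, gives Gaussian limits for the counterfactual coefficients, for the
effect on the conditional distribution function, and for the integrated squared
effect.

The only proof of that theorem known to us is the original one, which has four
layers. The first is the functional CLT for DR, quoted from \citet{CFM2013}, who
obtain it from a functional delta method for Z-processes developed for the purpose.
The second is a CLT for the $J^2+J$ inner products that determine the weights of
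$J$ donors. The third is the Jacobian of the weights with respect to these inner
products. The fourth is a Hadamard derivative, followed by the delta method and the
chain rule.

The present paper replaces all four layers. For the first, we observe that the
generalised residual at the true parameter, viewed as a function of the threshold,
decreases except for one upward jump. It is thus a difference of two monotone
processes, and these have a common bound that is independent of the covariates. A
CLT is needed only along this one-parameter family, and concavity of the likelihood
transfers it to the estimator. The other three layers reduce to the exact
identities \eqref{eq:id1}--\eqref{eq:id4} and Slutsky's lemma. The reason is that
pre-treatment balance makes the population residual of the weight problem zero, so
that only consistency of the Gram matrix matters. Apart from basic rules of weak
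convergence, the only results quoted without proof are the two textbook bracketing
theorems stated in Appendix~\ref{app:lemmas}.

The tools are not new. The CLT for monotone processes is in
\citet[Section~2.11]{VdVWellner1996}, and \citet{HirataEtAl2026} also use the
ordering of distribution functions in place of a density assumption. Localisation
by concavity follows \citet{HjortPollard1993} and, for processes, \citet{Kato2009};
\citet{CFNSV2020} work directly with the first-order conditions of DR. That a zero
population residual removes the effect of estimated regressors on the projection is
familiar from minimum distance estimation \citep{NeweyMcFadden1994}.
\citet{DetteEtAl2025} recall the latent-variable form of DR and expand a squared
$L^2$ distance directly, as we do. The decomposition \eqref{eq:id2} is taken from
\citet{Wied2026}, and the loadings in \eqref{eq:id1} appear in his plug-in variance
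estimator, though not in his proof. Our contribution is the monotone decomposition
of the score and its combination with these tools into a complete short proof.

Section~\ref{sec:framework} sets out the model and the estimators.
Section~\ref{sec:asymptotics} states the theorem and compares it with the original
formulation, and Section~\ref{sec:conclusion} concludes. The proof occupies the two
appendices.

%% ---------------------------------------------------------------
\section{Framework and Estimation}\label{sec:framework}
%% ---------------------------------------------------------------

\subsection{Framework}

The setting is that of \citet{Wied2026}. There are groups $i=1,\ldots,J+1$ and
periods $s=1,\ldots,T_0+T_1$, with $J$, $T_0$ and $T_1$ fixed. Group $1$ is treated
after period $T_0$, and the other groups are never treated. Cell $(i,s)$ contains
$n_{is}$ observations of an outcome $Y\in\R$ and covariates
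$X\in\calX\subseteq\R^p$, and $n=\sum_{i,s}n_{is}\to\infty$. On a region of interest
$\calY_0\subset\R$, the conditional distribution functions are
\begin{equation}\label{eq:DR}
  F_{is}(y\mid x)=\Lambda\bigl(x'\theta_{is}(y)\bigr),
\end{equation}
with a known link $\Lambda$, its derivative $\lambda$, and c\`adl\`ag coefficient
functions $\theta_{is}$. The donor coefficients form the $J\times p$ matrix
$\Theta_s(y)=(\theta_{2s}(y),\ldots,\theta_{J+1,s}(y))'$.

Fix a period $t>T_0$ and a point $x\in\calX$. Let $\theta^0_{1t}$ be the coefficient
function that group $1$ would have had without treatment. The pointwise and the
integrated treatment effects are
\begin{equation}\label{eq:effects}
  \delta_{x,t}(y)=\Lambda\bigl(x'\theta_{1t}(y)\bigr)
                 -\Lambda\bigl(x'\theta^0_{1t}(y)\bigr),
  \qquad
  f_t(x)=\int\delta_{x,t}^2\,d\nu ,
\end{equation}
where $\nu$ is a finite Borel measure on $\calY_0$.

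\begin{assumption}[Parallel Trends in Parameters]\label{ass:ptp}
For some $w^*=(w^*_2,\ldots,w^*_{J+1})'$ with $\one'w^*=1$, we have
$\theta^0_{1t}-\theta_{1T_0}=(\Theta_t-\Theta_{T_0})'w^*$ on $\calY_0$.
\end{assumption}

\subsection{Point Estimation}

For each $y\in\calY_0$, the estimator $\hat\theta_{is}(y)$ maximises over
$b\in\R^p$ the average in cell $(i,s)$ of
\begin{equation}\label{eq:lik}
  \one\{Y\le y\}\log\Lambda(X'b)+\one\{Y>y\}\log\bigl(1-\Lambda(X'b)\bigr).
\end{equation}
Given a second finite Borel measure $\mu$ on $\calY_0$, the weights $\hat w$
minimise $\sum_{s\le T_0}\int\|\hat\theta_{1s}-\hat\Theta_s'w\|^2d\mu$ subject to
$\one'w=1$. Put
\[
  \hat G=\frac1{T_0}\sum_{s\le T_0}\int\hat\Theta_s\hat\Theta_s'\,d\mu,
  \qquad
  \hat c=\frac1{T_0}\sum_{s\le T_0}\int\hat\Theta_s\hat\theta_{1s}\,d\mu .
\]
When $\hat G$ is invertible, the restricted least-squares formula reads
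\begin{equation}\label{eq:w}
  \hat w=\hat P\hat c+\frac{\hat G^{-1}\one}{\one'\hat G^{-1}\one},
  \qquad
  \hat P=\hat G^{-1}-\frac{\hat G^{-1}\one\one'\hat G^{-1}}{\one'\hat G^{-1}\one}.
\end{equation}
The counterfactual is estimated by $\hat\theta^0_{1t}=\hat\Theta_t'\hat w$.
Inserting $\hat\theta_{1t}$ and $\hat\theta^0_{1t}$ in \eqref{eq:effects} gives
$\hat\delta_{x,t}$ and $\hat f_t(x)$. The proof shows that all these estimators
exist and are unique with probability tending to one. We set them to zero
otherwise.

\begin{remark}[Integrals and grids]
\citet{Wied2026} uses both Lebesgue integrals and averages over a fixed grid
$y_1,\ldots,y_m$. His part~(c), for instance, is stated for the integral and proved
for the average. Each of $\mu$ and $\nu$ may be Lebesgue measure or the uniform
distribution on the grid, so all these versions are covered here.
\end{remark}

%% ---------------------------------------------------------------
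\section{Asymptotic Theory}\label{sec:asymptotics}
%% ---------------------------------------------------------------

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_\infty$ for
its supremum over $\calY_0$. Weak convergence $\wto$ and convergence in (outer)
probability are understood as in \citet{VdVWellner1996}. The remaining conditions
are the following.

\begin{assumption}[Sampling]\label{ass:sampling}
Observations are i.i.d.\ within cells and independent across cells, and
$n_{is}/n\to r_{is}>0$.
\end{assumption}

\begin{assumption}[DR Regularity]\label{ass:regularity}
The link is probit or logit, and $\calY_0$ is compact. In every cell,
$\E\|X\|^2<\infty$ and $\E[XX']$ is nonsingular.
\end{assumption}

\begin{assumption}[Gram Matrix]\label{ass:gram}
The population counterpart
$G^*=T_0^{-1}\sum_{s\le T_0}\int\Theta_s\Theta_s'\,d\mu$ of $\hat G$ is positive
definite.
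\end{assumption}

\begin{assumption}[Pre-Treatment Balance]\label{ass:span}
For all $s\le T_0$, we have $\theta_{1s}=\Theta_s'w^*$ on $\calY_0$.
\end{assumption}

\begin{remark}[Comparison of the assumptions]
For DR regularity, \citet{Wied2026} refers to Condition~DR of \citet{CFM2013}. It
requires a probit or logit link, $\E\|X\|^2<\infty$ and a uniformly nonsingular
Fisher information, which forces $\E[XX']$ to be nonsingular. It also requires that
$\calY_0$ be finite, or a compact interval with a bounded and uniformly continuous
conditional density. Hence it implies Assumption~\ref{ass:regularity}. On an
interval it makes $y\mapsto x'\theta_{is}(y)$ continuous for a spanning set of
vectors $x$, so balance for almost all $y$, as he states it, is balance for all $y$.

As in his proof, Assumptions~\ref{ass:ptp} and~\ref{ass:span} refer to the same
weights. This is no restriction of the result. If $w^*$ are the balancing weights,
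then $\hat\theta^0_{1t}$ converges to $\Theta_t'w^*$ by \eqref{eq:id1}, and this
limit equals $\theta^0_{1t}$ only if $w^*$ satisfies Assumption~\ref{ass:ptp}.
\end{remark}

To describe the limits, consider one cell, write $u_y=X'\theta(y)$, and define
\begin{equation}\label{eq:psi}
  \psi(y)=\frac{\lambda(u_y)\,[\one\{Y\le y\}-\Lambda(u_y)]}
               {\Lambda(u_y)[1-\Lambda(u_y)]},
  \qquad
  \calI(y)=\E\left[\frac{\lambda(u_y)^2\,XX'}{\Lambda(u_y)[1-\Lambda(u_y)]}\right].
\end{equation}
Let $\Omega_{is}(y,z)=\calI(y)^{-1}\E[\psi(y)\psi(z)XX']\,\calI(z)^{-1}$, computed
in cell $(i,s)$. Let $\G_{is}$ be independent, tight, centred Gaussian processes
with these covariance kernels; Lemma~\ref{lem:DR} shows that they exist. Put
$\HH_{is}=r_{is}^{-1/2}\G_{is}$. Finally, let $P$ be the matrix $\hat P$ with $G^*$
in place of $\hat G$, and define
\begin{equation}\label{eq:W}
  W=\frac{P}{T_0}\sum_{s\le T_0}\int\Theta_s
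    \Bigl(\HH_{1s}-\sum_{i\ge2}w_i^*\HH_{is}\Bigr)d\mu,
  \qquad V_w=\Var(W).
\end{equation}

\begin{theorem}[Limits of the counterfactual and the treatment effect]
\label{thm:main}
Under Assumptions~\ref{ass:ptp}--\ref{ass:span}, the following convergences hold
jointly.

\textup{(a)} $\sqrt n(\hat\theta^0_{1t}-\theta^0_{1t})\wto\G^0_t$ in
$\linf(\calY_0)^p$. The limit is a centred Gaussian process, independent of
$\HH_{1t}$, with
\begin{equation}\label{eq:cov}
  \Cov\bigl(\G^0_t(y),\G^0_t(z)\bigr)
  =\sum_{i\ge2}\frac{(w_i^*)^2}{r_{it}}\,\Omega_{it}(y,z)
   +\Theta_t(y)'V_w\,\Theta_t(z).
\end{equation}

\textup{(b)} In $\linf(\calY_0)$,
\[
  \sqrt n(\hat\delta_{x,t}-\delta_{x,t})\wto
  Z_{x,t}:=\lambda(x'\theta_{1t})\,x'\HH_{1t}-\lambda(x'\theta^0_{1t})\,x'\G^0_t .
\]

\textup{(c)} $\sqrt n(\hat f_t(x)-f_t(x))\dto\mathcal N(0,\sigma_t^2(x))$, where
$\sigma_t^2(x)=\Var\bigl(2\int\delta_{x,t}Z_{x,t}\,d\nu\bigr)$.
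\end{theorem}

This is Theorem~3.1 of \citet{Wied2026}, under a weaker regularity condition. He
states part~(c) for $f_t(x)>0$; when $f_t(x)=0$ it holds with $\sigma^2_t(x)=0$. The
next remark, which the proof does not use, checks that the covariances agree.

\begin{remark}[The matrix $V_w$]
Let $\mathbf H_s=(\HH_{2s},\ldots,\HH_{J+1,s})'$. The original definition is
$V_w=J_w\Sigma_{G,c}J_w'$, where $J_w=(-w^{*\prime}\otimes P,\;P)$ and
$\Sigma_{G,c}$ is the covariance matrix of $(\vecop\dot G,\dot c)$ for
\[
  \dot G=\frac1{T_0}\sum_{s\le T_0}\int(\Theta_s\mathbf H_s'+\mathbf H_s\Theta_s')\,d\mu,
  \qquad
  \dot c=\frac1{T_0}\sum_{s\le T_0}\int(\Theta_s\HH_{1s}+\mathbf H_s\theta_{1s})\,d\mu .
\]
This is the variance of $P(\dot c-\dot Gw^*)$. The terms
$\mathbf H_s(\theta_{1s}-\Theta_s'w^*)$ in that vector vanish by
Assumption~\ref{ass:span}, and what remains is $W$.
\end{remark}

\begin{remark}[Other links]
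The form of the link is used only in Lemma~\ref{lem:DR}. If DR regularity is read
as a high-level assumption that the first-stage functional CLT holds, then
Appendix~\ref{app:proofs} alone proves the theorem, for every continuously
differentiable link.
\end{remark}

%% ---------------------------------------------------------------
\section{Conclusion}\label{sec:conclusion}
%% ---------------------------------------------------------------

We have derived the limit theorem of \citet{Wied2026} from the CLT and the law of
large numbers for monotone processes. At every stage, from the binary regressions to
the integrated effect, the estimation error equals a linear expression in earlier
errors whose coefficients converge. Since no density is involved, the theorem
applies on intervals that contain atoms of the outcome, such as a spike at a minimum
wage, as long as model \eqref{eq:DR} holds there.

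The treatment of the weights relies on exact balance. The auxiliary Theorem~A.3 of
\citet{Wied2026} also covers the weights without balance, where the sampling error of
the Gram matrix contributes a further term. That case lies outside the main theorem
and is not treated here.

\begin{thebibliography}{}

\bibitem[Abadie et~al., 2010]{AbadieEtAl2010}
Abadie, A., Diamond, A., and Hainmueller, J. (2010).
\newblock Synthetic control methods for comparative case studies: Estimating the
effect of California's tobacco control program.
\newblock {\em Journal of the American Statistical Association}, 105:493--505.

\bibitem[Abadie and Gardeazabal, 2003]{AbadieGardeazabal2003}
Abadie, A. and Gardeazabal, J. (2003).
\newblock The economic costs of conflict: A case study of the Basque country.
\newblock {\em American Economic Review}, 93:113--132.

\bibitem[Alvarez and Orestes, 2026]{AlvarezOrestes2026}
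Alvarez, L. A.~F. and Orestes, V.~M. (2026).
\newblock Quantile mixture models: Theory and applications.
\newblock {\em arXiv}, 2612.35512.

\bibitem[Chernozhukov et~al., 2013]{CFM2013}
Chernozhukov, V., Fern{\'a}ndez-Val, I., and Melly, B. (2013).
\newblock Inference on counterfactual distributions.
\newblock {\em Econometrica}, 81:2205--2268.

\bibitem[Chernozhukov et~al., 2020]{CFNSV2020}
Chernozhukov, V., Fern{\'a}ndez-Val, I., Newey, W., Stouli, S., and Vella, F. (2020).
\newblock Semiparametric estimation of structural functions in nonseparable
triangular models.
\newblock {\em Quantitative Economics}, 11:503--533.

\bibitem[Dette et~al., 2025]{DetteEtAl2025}
Dette, H., M{\"o}llenhoff, K., and Wied, D. (2025).
\newblock Practically significant differences between conditional distribution
functions.
\newblock {\em arXiv}, 2506.06545.

\bibitem[Doudchenko and Imbens, 2016]{DoudchenkoImbens2016}
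Doudchenko, N. and Imbens, G.~W. (2016).
\newblock Balancing, regression, difference-in-differences and synthetic control
methods: A synthesis.
\newblock NBER Working Paper No.~22791.

\bibitem[Foresi and Peracchi, 1995]{ForesiPeracchi1995}
Foresi, S. and Peracchi, F. (1995).
\newblock The conditional distribution of excess returns: An empirical analysis.
\newblock {\em Journal of the American Statistical Association}, 90:451--466.

\bibitem[Gunsilius, 2023]{Gunsilius2023}
Gunsilius, F.~F. (2023).
\newblock Distributional synthetic controls.
\newblock {\em Econometrica}, 91:1105--1117.

\bibitem[Hirata et~al., 2026]{HirataEtAl2026}
Hirata, T., Byambadalai, U., Oka, T., and Yasui, S. (2026).
\newblock Efficient inference for distributional treatment effects with partially
observed outcomes.
\newblock {\em arXiv}, 2611.35570.

\bibitem[Hjort and Pollard, 1993]{HjortPollard1993}
Hjort, N.~L. and Pollard, D. (1993).
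\newblock Asymptotics for minimisers of convex processes.
\newblock Technical report. {\em arXiv}, 1107.3806.

\bibitem[Kato, 2009]{Kato2009}
Kato, K. (2009).
\newblock Asymptotics for argmin processes: Convexity arguments.
\newblock {\em Journal of Multivariate Analysis}, 100:1816--1829.

\bibitem[Newey and McFadden, 1994]{NeweyMcFadden1994}
Newey, W.~K. and McFadden, D. (1994).
\newblock Large sample estimation and hypothesis testing.
\newblock In {\em Handbook of Econometrics}, volume~4, pages 2111--2245. Elsevier.

\bibitem[van~der Vaart, 1998]{VdV1998}
van~der Vaart, A.~W. (1998).
\newblock {\em Asymptotic Statistics}.
\newblock Cambridge University Press, Cambridge.

\bibitem[van~der Vaart and Wellner, 1996]{VdVWellner1996}
van~der Vaart, A.~W. and Wellner, J.~A. (1996).
\newblock {\em Weak Convergence and Empirical Processes}.
\newblock Springer, New York.

\bibitem[Wied, 2026]{Wied2026}
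Wied, D. (2026).
\newblock A synthetic control approach to conditional distributional treatment
effects.
\newblock {\em arXiv}, 2606.09625.

\end{thebibliography}

%% ---------------------------------------------------------------
\appendix
\section{Technical Lemmas}\label{app:lemmas}
%% ---------------------------------------------------------------

Write $\E_N$ for the average over $N$ i.i.d.\ observations. For a class of
measurable functions $g$, let $K_q(\varepsilon)$ be the least number of brackets
$[\underline g,\overline g]$ with $\E(\overline g-\underline g)^q\le\varepsilon^q$
and endpoints in $L^q$ that cover it. If $K_1(\varepsilon)<\infty$ for all
$\varepsilon>0$, then $\sup_g|\E_Ng-\E g|\pto0$. If
$\int_0^1\sqrt{\log K_2(\varepsilon)}\,d\varepsilon<\infty$, then
$\sqrt N(\E_Ng-\E g)$ converges weakly, in the supremum norm over the class, to a
tight centred Gaussian process \citep[Theorems~19.4 and~19.5]{VdV1998}.

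\begin{lemma}[Monotone processes]\label{lem:mono}
Let $M(y)$, $y\in\calY_0$, have nondecreasing paths with $0\le M\le D$ for a random
variable $D$. If $\E D<\infty$, then $\|\E_NM-\E M\|_\infty\pto0$. If
$\E D^2<\infty$, then $\sqrt N(\E_NM-\E M)$ converges weakly in $\linf(\calY_0)$ to
a tight centred Gaussian process.
\end{lemma}

\textit{Proof.} Let $q\in\{1,2\}$ and $\E D^q<\infty$. Group the thresholds by the
integer part of $\E[M(y)^q]/\varepsilon^q$. The infimum $\underline M$ and the
supremum $\overline M$ of $M$ over a group are monotone limits along nonrandom
sequences in that group. Hence they are measurable and
$\E(\overline M-\underline M)^q\le\E\overline M^q-\E\underline M^q\le\varepsilon^q$.
Thus $K_q(\varepsilon)\le1+\E D^q/\varepsilon^q$. \qed

Both conclusions extend to vectors and matrices whose entries are finite linear
combinations of such processes, because asymptotic tightness is preserved and the
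multivariate CLT gives the finite-dimensional limits. In particular, they apply to
$M(y)\xi$ for a random vector or matrix $\xi$, with $D\|\xi\|$ in place of $D$:
split the entries of $\xi$ into positive and negative parts.

\begin{lemma}[DR convergence]\label{lem:DR}
Under Assumptions~\ref{ass:sampling} and~\ref{ass:regularity}, with probability
tending to one, $\hat\theta_{is}(y)$ exists and is unique for all $y\in\calY_0$.
Moreover, $\sqrt n(\hat\theta_{is}-\theta_{is})\wto\HH_{is}$ in $\linf(\calY_0)^p$,
jointly over the cells.
\end{lemma}

\textit{Proof.} The cells are independent, so it suffices to treat one. Drop its
indices and let $N$ be its size. Being c\`adl\`ag on a compact set, $\theta$ is
bounded.

Let $U$ have distribution function $\Lambda$, and put $a=\lambda/\Lambda$ and
$\kappa=-da/du$. Then $a>0$, $\kappa$ is continuous, and $0<\kappa\le1$. Indeed,
$\kappa=\lambda$ for the logit link, and for the probit link the truncated normal
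moments give
\[
  \kappa(u)=a(u)\,\E[u-U\mid U\le u]=1-\Var(U\mid U\le u).
\]
With the sign $\tau_y=2\cdot\one\{Y\le y\}-1$, symmetry of the link turns the
objective \eqref{eq:lik} into $\E_N\log\Lambda(\tau_yX'b)$. It is concave in $b$,
with gradient and negative Hessian
\[
  S_N(y,b)=\E_N[\tau_y\,a(\tau_yX'b)X],\qquad Q_N(y,b)=\E_N[\kappa(\tau_yX'b)XX'].
\]
Put $Q=\E Q_N$ and $S_N(y)=S_N(y,\theta(y))$. By \eqref{eq:psi},
$\psi(y)=\tau_ya(\tau_yu_y)$, so $S_N(y)=\E_N[\psi(y)X]$, which has mean zero. Also
$Q(y,\theta(y))=\calI(y)$, by conditioning on $X$ and the identity
\[
  \Lambda(u)\kappa(u)+\Lambda(-u)\kappa(-u)
  =\frac{\lambda(u)^2}{\Lambda(u)[1-\Lambda(u)]}.
\]

\textbf{The score.} After enlarging the probability space, we may write $Y$ as its
conditional quantile given $X$ at the uniform level $\Lambda(U)$, with $U$
independent of $X$. Then $Y\le y$ if and only if $U\le u_y$. With $D=a(U)+a(-U)$,
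\begin{equation}\label{eq:split}
  \psi(y)=D\,\one\{Y\le y\}-M(y),\qquad
  M(y)=\begin{cases}a(-u_y),&u_y<U,\\ D-a(u_y),&u_y\ge U.\end{cases}
\end{equation}
Since $a$ is positive and decreasing, the first branch increases in $u_y$ up to
$a(-U)$, and the second increases from $a(-U)$ and stays below $D$. Moreover,
$u_y=\Lambda^{-1}(F(y\mid X))$ is nondecreasing in $y$. So both processes on the
right of \eqref{eq:split} are nondecreasing, with values in $[0,D]$. From
$\kappa\le1$ we get $D\le2a(0)+2|U|$, and hence
$\E[D^2\|X\|^2]=\E D^2\,\E\|X\|^2<\infty$. Lemma~\ref{lem:mono} yields
\begin{equation}\label{eq:score}
  \sqrt N S_N(\cdot)\wto\mathbb S\quad\text{in }\linf(\calY_0)^p,
\end{equation}
where $\mathbb S$ is tight and centred Gaussian with kernel $\E[\psi(y)\psi(z)XX']$.

\textbf{The Hessian.} Let $B=\{b:\|b\|\le\|\theta\|_\infty+1\}$. Since $B=-B$,
$\kappa>0$ and $\E[XX']$ is nonsingular, there is $\gamma>0$ with
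\[
  Q(y,b)\succeq\E\Bigl[\min_{\tilde b\in B}\kappa(X'\tilde b)\,XX'\Bigr]
  \succeq2\gamma I_p\qquad\text{on }\calY_0\times B .
\]
For fixed $b$, the matrix $\kappa(\tau_yX'b)XX'$ has the form
$\xi_0+\one\{Y\le y\}\xi_1$ with integrable $\xi_0,\xi_1$, so
$\|Q_N(\cdot,b)-Q(\cdot,b)\|_\infty\pto0$ by Lemma~\ref{lem:mono}. For every $y$,
moving $b$ by at most $\eta$ within $B$ changes $Q_N$ by at most $\E_N\omega_\eta$
and $Q$ by at most $\E\omega_\eta$, where
\[
  \omega_\eta=\|X\|^2\sup\bigl\{|\kappa(X'b)-\kappa(X'\tilde b)|:
  b,\tilde b\in B,\ \|b-\tilde b\|\le\eta\bigr\}.
\]
By dominated convergence, $\E\omega_\eta\to0$ as $\eta\to0$. Thus $Q$ is uniformly
continuous in $b\in B$, uniformly in $y$. Passing to a finite $\eta$-net of $B$ and
letting $\eta\to0$ gives
\begin{equation}\label{eq:hess}
  \sup_{\calY_0\times B}\|Q_N-Q\|\pto0 .
\end{equation}

\textbf{The estimator.} By \eqref{eq:score} and \eqref{eq:hess}, with probability
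tending to one, $\|S_N(\cdot)\|_\infty<\gamma$ and $Q_N\succeq\gamma I_p$ on
$\calY_0\times B$. On this event, for all $y$ and $\|h\|\le1$,
\[
  S_N(y,\theta(y)+h)=S_N(y)-\bar Q(y,h)h,\qquad
  \bar Q(y,h)=\int_0^1Q_N(y,\theta(y)+vh)\,dv\succeq\gamma I_p .
\]
For $\|h\|=1$, the outward derivative $h'S_N(y,\theta(y)+h)$ is therefore negative.
So the maximum of the objective over the closed unit ball around $\theta(y)$ is
attained at an interior stationary point. The objective is concave, and strictly so
on the ball, so this point is the unique global maximiser $\hat\theta(y)$. Its
first-order condition is
\[
  \hat h(y):=\hat\theta(y)-\theta(y)=\bar Q\bigl(y,\hat h(y)\bigr)^{-1}S_N(y).
\]
This gives $\|\hat h\|_\infty\le\|S_N(\cdot)\|_\infty/\gamma\pto0$. By
\eqref{eq:hess} and the continuity of $Q$, it follows that
$\bar Q(y,\hat h(y))\pto\calI(y)$ uniformly in $y$. The inverses converge uniformly
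too, as both matrices dominate $\gamma I_p$. By \eqref{eq:score} and Slutsky's
lemma, $\sqrt N\hat h\wto\calI^{-1}\mathbb S$, which has kernel $\Omega$. It remains
to multiply by $\sqrt{n/N}\to r^{-1/2}$. \qed

%% ---------------------------------------------------------------
\section{Proofs}\label{app:proofs}
%% ---------------------------------------------------------------

\textit{Proof of Theorem~\ref{thm:main}.}
Put $e_{is}=\sqrt n(\hat\theta_{is}-\theta_{is})$. Each $\hat\theta_{is}$ is a step
function of $y$. Hence the $e_{is}$, and with them their weak limits, lie in the
closed subspace of bounded Borel functions, on which integration against $\mu$ or
$\nu$ is continuous. By Lemma~\ref{lem:DR}, $\|e_{is}\|_\infty=O_p(1)$. Therefore
$\|\hat\Theta_s-\Theta_s\|_\infty\pto0$ and $\hat G\pto G^*$. By
Assumption~\ref{ass:gram}, $\hat G$ is invertible with probability tending to one,
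and $\hat P\pto P$.

\textbf{Four identities.} Since $\one'w^*=1$, the definition of $\hat P$ gives
$w^*=\hat P\hat Gw^*+\hat G^{-1}\one/(\one'\hat G^{-1}\one)$. Subtracting this from
\eqref{eq:w},
\[
  \hat w-w^*=\hat P(\hat c-\hat Gw^*)
  =\frac{\hat P}{T_0}\sum_{s\le T_0}\int\hat\Theta_s
   \bigl(\hat\theta_{1s}-\hat\Theta_s'w^*\bigr)\,d\mu .
\]
By Assumption~\ref{ass:span}, the last bracket consists of estimation errors alone.
Assumptions~\ref{ass:ptp} and~\ref{ass:span} also give $\theta^0_{1t}=\Theta_t'w^*$.
Consequently, with no remainder terms,
\begin{align}
  W_n:=\sqrt n(\hat w-w^*)
  &=\frac{\hat P}{T_0}\sum_{s\le T_0}\int\hat\Theta_s
    \Bigl(e_{1s}-\sum_{i\ge2}w_i^*e_{is}\Bigr)d\mu,\label{eq:id1}\\
  e^0:=\sqrt n(\hat\theta^0_{1t}-\theta^0_{1t})
  &=\sum_{i\ge2}w_i^*e_{it}+\hat\Theta_t'W_n,\label{eq:id2}\\
  Z_n:=\sqrt n(\hat\delta_{x,t}-\delta_{x,t})
  &=\bar\lambda\,x'e_{1t}-\bar\lambda^0\,x'e^0,\label{eq:id3}\\
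  \sqrt n\bigl(\hat f_t(x)-f_t(x)\bigr)
  &=\int(\hat\delta_{x,t}+\delta_{x,t})\,Z_n\,d\nu.\label{eq:id4}
\end{align}
Here $\bar\lambda=\int_0^1\lambda(x'\theta_{1t}+v\,x'e_{1t}/\sqrt n)\,dv$, and
$\bar\lambda^0$ is defined in the same way from $\theta^0_{1t}$ and $e^0$.

\textbf{The limit.} The first three identities show in turn that $W_n$,
$\|e^0\|_\infty$ and $\|Z_n\|_\infty$ are $O_p(1)$. Since $\lambda$ is uniformly
continuous on bounded sets, it follows that
$\bar\lambda\pto\lambda(x'\theta_{1t})$,
$\bar\lambda^0\pto\lambda(x'\theta^0_{1t})$ and
$\hat\delta_{x,t}+\delta_{x,t}\pto2\delta_{x,t}$, uniformly on $\calY_0$. Thus every
random coefficient in \eqref{eq:id1}--\eqref{eq:id4} converges uniformly to a
bounded nonrandom limit and multiplies a term that is $O_p(1)$. Up to $o_p(1)$, the
four left-hand sides are therefore a fixed continuous linear function of $(e_{is})$.
By Lemma~\ref{lem:DR} and the continuous mapping theorem, they converge jointly to
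the centred Gaussian limits
\[
  W,\qquad
  \G^0_t=\sum_{i\ge2}w_i^*\HH_{it}+\Theta_t'W,\qquad
  Z_{x,t},\qquad
  2\int\delta_{x,t}Z_{x,t}\,d\nu .
\]
By \eqref{eq:W}, $W$ involves only pre-treatment cells, so
$W,\HH_{1t},\ldots,\HH_{J+1,t}$ are independent. This gives \eqref{eq:cov} and the
independence of $\G^0_t$ and $\HH_{1t}$, and completes the proof of (a), (b)
and~(c). \qed

\end{document}
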